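# Fair Hypothesis Selection by On-line and Batch Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection algorithm reads random examples and picks, out of $n$ hypotheses, one whose advantage over random guessing is at least half of the best advantage $\gamma_0$. We call it *fair* if a hypothesis that is at least as accurate as another is at least as likely to be picked. The algorithms of Domingo, Gavaldà and Watanabe are fair when the hypotheses err independently, and we determine what fairness costs when they do not. For confidence $1-\delta$, with $\gamma_0$ known up to a factor of two, fair on-line selection takes $\Theta((\ln^2n+\ln(1/\delta))/\gamma_0^2)$ examples on average. Fair batch selection takes $\Theta(\ln^2n\cdot\ln(1/\delta)/\gamma_0^2)$ examples, provided $\delta\ge e^{-\sqrt n}$. Without fairness, both take $\Theta(\ln(n/\delta)/\gamma_0^2)$. We also give the tight trade-off between unfairness and on-line sample size. It shows that every reliable algorithm with the usual sample size can favor a worse hypothesis over a better one by a factor $n^{\Omega(1)}$.

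## 1 Introduction and Motivation

In knowledge discovery one often looks for a single simple rule that predicts reasonably well, such as a rule that tests one attribute [Hol93]. When the database is large, the rule is chosen from a random sample. Domingo, Gavaldà and Watanabe [DGW98] studied this task for a class of $n$ hypotheses, the best of which has accuracy $1/2+\gamma_0$. They compared Batch Selection (BS), which fixes its sample size beforehand, with two on-line algorithms, Constrained Selection (CS) and Adaptive Selection (AS). All three aim at a hypothesis of accuracy at least $1/2+\gamma_0/2$.

Many hypotheses may meet this goal, and the guarantee is silent about which one is returned. This matters if the rule is reported as a finding, or if the hypotheses were submitted by competitors. One would at least expect that a better hypothesis has no smaller chance than a worse one. We call this property *fairness*.

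For their sharper analysis of CS, the authors of [DGW98] assume that the hypotheses succeed independently. Under mutual independence all three algorithms are indeed fair. But simple hypotheses built from the same attributes are correlated, and then fairness fails. Suppose that $n-1$ hypotheses almost always agree, and that one more, slightly worse, is independent of them. BS picks the worse one about half of the time, and the others share the remaining half.

The obvious remedy is to test each hypothesis on its own examples, which multiplies the sample size by $n$. The other methods we know of also have bounds at least linear in $n$. The event lottery of [WFVPK18], whose lottery probabilities are a rescaling of the weight update of CS, needs order $n\ln n$ examples [FGTW21]. The Bernoulli race of [DHKN17] picks $h$ with probability exactly proportional to $\exp(\lambda\cdot\text{accuracy of }h)$, using $O(\lambda^4n^2\ln(\lambda n))$ evaluations on average.

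The property itself has been studied in other settings. For independent populations it is called monotonicity [Gup65]. Joseph et al. [JKMR16] impose a version of it on bandit algorithms, conditionally on the data and with high probability, at a cost polynomial in $n$. The closest lower bound is that of Epasto et al. [EMMZ20]: a soft maximum of $n$ numbers with error $\varepsilon$ has Lipschitz constant $\Omega(\ln n/\varepsilon)$ from $\ell_\infty$ to $\ell_1$. That bound concerns functions of the accuracies alone, whereas a fair algorithm is free to use the correlations.

Here we give two fair algorithms, one on-line and one batch, and prove that both are optimal up to constant factors. When $\gamma_0$ is known up to a factor of two and $e^{-\sqrt n}\le\delta\le1/20$, the optimal number of examples has the following order.

| | on-line (on average) | batch |
|---|---|---|
| no fairness required | $(\ln n+\ln(1/\delta))/\gamma_0^2$ | $(\ln n+\ln(1/\delta))/\gamma_0^2$ |
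| fair | $(\ln^2n+\ln(1/\delta))/\gamma_0^2$ | $\ln^2n\cdot\ln(1/\delta)/\gamma_0^2$ |

The first row is classical. In [DGW98] the gain of on-line sampling comes from not knowing $\gamma_0$. The second row shows a gain, by a factor as large as $\ln^2n$, that remains when $\gamma_0$ is essentially known. The least expected entry is the product in the batch case. We prove it by extending the selection probabilities to complex accuracies.

Section 2 fixes the notation. Section 3 presents the two algorithms and their analysis. Section 4 proves the lower bounds and compares the results with those for BS, CS and AS.

## 2 Preliminaries

Let $H$ be a set of $n\ge2$ hypotheses. Like BS, CS and AS, our algorithms use an example only through the vector in $\{0,1\}^H$ that tells which hypotheses succeed on it. We call the distribution of this vector the *source*. Every distribution on $\{0,1\}^H$ can occur: take the vector itself as the instance, its coordinates as the hypotheses, and the constant label 1.

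We write $\mathrm{prc}(h)$ for the accuracy of $h$ and $\mathrm{adv}(h)=\mathrm{prc}(h)-1/2$ for its advantage, and we assume $\gamma_0=\max_h\mathrm{adv}(h)>0$. A hypothesis is *good* if $\mathrm{adv}(h)\ge\gamma_0/2$, and *bad* otherwise. The *score* of $h$ on a sample is its fraction of successes minus $1/2$.

An algorithm is *$\delta$-reliable* on a source if it halts almost surely and outputs a good hypothesis with probability at least $1-\delta$. It is a *batch* algorithm if it reads at most $m$ examples, for a number $m$ fixed in advance. Let $q(h)$ be the probability that it outputs $h$, taken over the examples and its own random choices.

**Definition.** Let $R\ge1$ and $\eta\ge0$. An algorithm is *$(R,\eta)$-fair* on a source if, for all $g,h\in H$,
$$\mathrm{adv}(h)\ge\mathrm{adv}(g)+\eta\quad\Longrightarrow\quad q(g)\le R\,q(h).$$
It is *fair* if it is $(1,0)$-fair.

The two tolerances enter our bounds only through the function
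$$s(\gamma)=1+\ln R+\frac{\eta}{\gamma}\ln n,$$
which equals 1 for fair algorithms. All implied constants are absolute. We use two standard results.

**Theorem 2.1** (Hoeffding bound [Hoe63]). Let $Y$ be the average of $t$ independent variables of mean zero, each confined to an interval of length $L$. Then, for $\lambda,\varepsilon>0$,
$$\mathrm E\,e^{\lambda Y}\le e^{\lambda^2L^2/(8t)}\qquad\text{and}\qquad\Pr\{Y\ge\varepsilon\}\le e^{-2t\varepsilon^2/L^2}.$$

**Theorem 2.2** (Change of measure; see [KCG16, Lemma 1]). Suppose an algorithm halts almost surely on two sources $P$ and $P'$ with the same support, and let $T$ be the number of examples it reads. For every event $E$ determined by its output,
$$\mathrm E_P[T]\cdot\mathrm{KL}(P\|P')\ \ge\ \Pr\nolimits_P\{E\}\,\ln\frac1{\Pr_{P'}\{E\}}-\ln2 .$$

Under independence, fairness follows from a classical exchange argument.

**Theorem 2.3.** If the hypotheses succeed mutually independently and ties are broken uniformly at random, then BS, CS and AS are fair.

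*Proof.* Each algorithm treats the hypotheses symmetrically and outputs one with the most successes. Let $p=\mathrm{prc}(h)\ge p'=\mathrm{prc}(g)$. Exchanging the records of $g$ and $h$ maps the runs that output $g$ one-to-one onto the runs that output $h$. If $g$ led $h$ by $d\ge0$ successes, the exchange replaces a factor $(p'(1-p))^d$ in the probability of the run by $(p(1-p'))^d$, which is no smaller. ∎

## 3 Fair Selection Algorithms and Their Analysis

Both algorithms draw a candidate and then test it on fresh examples. The candidate comes from a procedure $\mathrm{Draw}(\varepsilon)$, $0<\varepsilon\le1$, which depends on $R$ and $\eta$. It returns a hypothesis or the failure symbol $\bot$. Let $\pi(h)$ be the probability that it returns $h$. Lemma 3.3 below constructs it with the following properties on every source.

- **(D1)** It reads a fixed number $N(\varepsilon)=O\big((\ln^2n/s(\varepsilon)+\ln n)/\varepsilon^2\big)$ of examples.
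- **(D2)** If $\mathrm{adv}(h)\ge\mathrm{adv}(g)+\eta$, then $\pi(g)\le R\,\pi(h)$.
- **(D3)** With probability at least $1/4$ it returns some $h$ with $\mathrm{adv}(h)\ge\gamma_0-\varepsilon$.

### 3.1 Fair On-line Selection Algorithm

The first algorithm, FS, needs no information about $\gamma_0$. All the samples it uses are disjoint.

```
FS(δ)
  for i = 1, 2, ... do
    ε ← 2^(−i/8);   t ← ⌈ ln(80 n i²/δ) / (2ε²) ⌉;
    U ← the largest score of any hypothesis on t new examples;
    h ← Draw(ε);
    if h ≠ ⊥ and the score of h on t new examples is ≥ U/2 + 2ε
      then output h and halt;
  end-for
```

We start with fairness and reliability.

**Theorem 3.1.** For $0<\delta<1$, $\mathrm{FS}(\delta)$ is $(R,\eta)$-fair and $\delta$-reliable on every source with $\gamma_0>0$.

*Proof.* Fix the source. In iteration $i$, the value $U$, the candidate and the test sample are independent. So a candidate $h$ passes with probability $a_i(\mathrm{prc}(h))$, where
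$$a_i(p)=\Pr\{\mathrm{Bin}(t,p)/t-1/2\ge U/2+2\varepsilon\}$$
is nondecreasing in $p$. Hence
$$q(h)=\sum_{i\ge1}\Pr\{\text{iteration $i$ is reached}\}\;\pi_i(h)\;a_i(\mathrm{prc}(h)),$$
and (D2) gives $(R,\eta)$-fairness term by term.

Call an iteration *accurate* if each of the at most $n+1$ scores computed in it outside Draw is within $\varepsilon$ of the corresponding advantage. By the Hoeffding bound, iteration $i$ is inaccurate with probability at most
$$\frac{(2n+2)\,\delta}{80ni^2}\le\frac{\delta}{20i^2}.$$
These bounds sum to less than $\delta$. A hypothesis output in an accurate iteration has $\mathrm{adv}(h)\ge U/2+\varepsilon\ge(\gamma_0-\varepsilon)/2+\varepsilon$, so it is good.

Now suppose that $9\varepsilon\le\gamma_0$, that the iteration is accurate, and that $\mathrm{adv}(h)\ge\gamma_0-\varepsilon$. Then the score of $h$ is at least $\gamma_0-2\varepsilon\ge(\gamma_0+\varepsilon)/2+2\varepsilon$, and $h$ passes. By (D3), every iteration with $9\varepsilon\le\gamma_0$ halts with probability at least $1/4-1/20=1/5$. Thus FS halts almost surely. ∎

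We turn to the number of examples.

**Theorem 3.2.** The expected number of examples read by $\mathrm{FS}(\delta)$ is
$$O\!\left(\frac1{\gamma_0^2}\left(\frac{\ln^2n}{s(\gamma_0)}+\ln\frac n\delta+\ln\ln\frac8{\gamma_0}\right)\right).$$

*Proof.* Let $\varepsilon_i=2^{-i/8}$. Iteration $i$ reads $O(c_i)$ examples, where
$$c_i=\big(\ln^2n/s(\varepsilon_i)+\ln(ni/\delta)\big)/\varepsilon_i^2 .$$
Let $i_0$ be the first index with $9\varepsilon_i\le\gamma_0$. Then $\gamma_0/10\le\varepsilon_{i_0}\le\gamma_0$ and $i_0=O(\ln(8/\gamma_0))$. Since $s$ is nonincreasing, $c_{i_0}$ satisfies the stated bound.

The function $\varepsilon s(\varepsilon)$ is increasing, so $c_i\le2^{-(i_0-i)/8}c_{i_0}$ for $i\le i_0$. Iteration $i_0+j$ is reached with probability at most $(4/5)^j$, and $c_{i_0+j}=O((1+j)2^{j/4}c_{i_0})$. As $(4/5)2^{1/4}<1$, the total is $O(c_{i_0})$. ∎

*Remark.* If we know that $\gamma\le\gamma_0\le2\gamma$, we may use $\varepsilon_i=2^{-i/8}\gamma/9$. Then $i_0=1$ and the iterated logarithm disappears.

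**Lemma 3.3.** There is a procedure $\mathrm{Draw}(\varepsilon)$ satisfying (D1)–(D3).

*Proof.* Put $\lambda=2\ln(4n)/\varepsilon$ and $\kappa=\min\{\ln R+\lambda\eta,\ \ln(4n)\}$. We write $\#(h)$ for the number of successes of $h$.

*Case $\kappa\ge1$.* We use the exponential mechanism [MT07]. Read $N=\lceil\lambda^2/\kappa\rceil$ examples and return $h$ with probability proportional to $e^{\lambda\#(h)/N}$. Either $\kappa=\ln(4n)$ or $\kappa\ge\max\{1,s(\varepsilon)-1\}\ge s(\varepsilon)/2$, so (D1) holds.

Let $G$ be the distribution on $H$ proportional to $e^{\lambda\,\mathrm{prc}(h)}$, and let $\xi_h=\#(h)/N-\mathrm{prc}(h)$. Then
$$\pi(h)=G(h)\,\mathrm E[1/X_h],\qquad X_h=\sum_gG(g)\,e^{\lambda(\xi_g-\xi_h)} .$$
Jensen's inequality gives both $\mathrm E[1/X_h]\ge1/\mathrm E[X_h]$ and $1/X_h\le\exp\big(\lambda(\xi_h-\sum_gG(g)\xi_g)\big)$. By Theorem 2.1 with $L=2$,
$$e^{-\kappa/2}G(h)\le\pi(h)\le e^{\kappa/2}G(h).$$
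If $\mathrm{adv}(h)\ge\mathrm{adv}(g)+\eta$, then $\pi(g)/\pi(h)\le e^{\kappa-\lambda\eta}\le R$, which is (D2). The hypotheses of advantage below $\gamma_0-\varepsilon$ have total probability at most $ne^{\kappa/2-\lambda\varepsilon}\le1/4$, which gives (D3).

*Case $\kappa<1$.* Here we make $\pi(h)$ exactly proportional to an increasing function of $\mathrm{prc}(h)$. This is the kind of task posed in [DHKN17]. Let $k=\lceil\lambda\rceil$ and read $N=k^2$ examples. Since $s(\varepsilon)<2$, (D1) holds.

Replace each example, independently with probability $1/2$, by a dummy on which every hypothesis succeeds. Now $h$ succeeds with probability $p_h=(1+\mathrm{prc}(h))/2\ge1/2$. For a set $I$ of $k$ positions, let $\#_{-I}(g)$ count the successes of $g$ outside $I$, and define
$$W=\sum_g\binom{\#(g)}k,\qquad V_I=\sum_g\binom{\#_{-I}(g)+k}{k}\ \ge\ W .$$
Note that $W$ is the number of pairs $(h,I)$ such that $h$ succeeds throughout $I$. If $W=0$, return $\bot$. Otherwise choose such a pair uniformly, return $h$ with probability $W/V_I$, and return $\bot$ with the remaining probability.

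The variable $V_I$ is independent of the examples in $I$, and its distribution is the same for all $I$. Therefore, for any fixed $k$-set $I_0$,
$$\pi(h)=\sum_I\mathrm E\left[\frac{\mathbf 1\{h\text{ succeeds throughout }I\}}{V_I}\right]=p_h^k\,\binom Nk\,\mathrm E[1/V_{I_0}].$$
This proves (D2), even with $R=1$ and $\eta=0$.

For (D3), let $I'$ be a uniformly random $k$-set. By Vandermonde's identity and $p_g\ge1/2$,
$$\mathrm E[V_{I_0}]=\sum_g\sum_j\binom kj\binom{N-k}{k-j}p_g^{k-j}\le\binom Nk\,\mathrm E\big[2^{|I_0\cap I'|}\big]\sum_gp_g^k .$$
Moreover,
$$\mathrm E\big[2^{|I_0\cap I'|}\big]=\sum_{A\subseteq I_0}\Pr\{A\subseteq I'\}\le(1+k/N)^k\le e .$$
By Jensen's inequality, $\pi(h)\ge p_h^k/(e\sum_gp_g^k)$. If $\mathrm{adv}(h)<\gamma_0-\varepsilon$, then $p_h^k/\max_gp_g^k\le(1-\varepsilon/2)^k\le1/(4n)$. So the other hypotheses have total probability at least $3/(4e)>1/4$. ∎

### 3.2 Fair Batch Selection Algorithm

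Now let $R=1$ and $\eta=0$, and suppose that, as for BS, we are given $\gamma\le\gamma_0$. A batch algorithm must be ready to try about $\ln(1/\delta)$ candidates, and it cannot afford a full test for each. We therefore use tests of doubling length with slowly decreasing thresholds, so that a late rejection is unlikely for every candidate. Put
$$b=\ln\frac{36}\delta,\quad J=\lceil\log_2b\rceil,\quad\varepsilon=\frac\gamma{12},\quad\Delta=\frac\varepsilon J,\quad\ell=\max\{N(\varepsilon),\lceil32/\Delta^2\rceil\}.$$

```
FB(δ, γ)
  U ← the largest score of any hypothesis on ⌈ ln(8n/δ)/(2ε²) ⌉ examples;
  cost ← 0;
  while cost < 30b do
    h ← Draw(ε);   cost ← cost + 1;
    for j = 1, ..., J, as long as h ≠ ⊥, do
      cost ← cost + 2^j;
      if the score of h on 2^j·ℓ new examples is < U − 3ε − jΔ then h ← ⊥;
    end-for
    if h ≠ ⊥ then output h and halt;
  end-while
  output a uniformly random hypothesis;
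```

**Theorem 3.4.** For $0<\delta<1$, $\mathrm{FB}(\delta,\gamma)$ is fair on every source, and it is $\delta$-reliable if $\gamma\le\gamma_0$. It never reads more than $O(b(\ln^2n+\ln^2b)/\gamma^2)$ examples. For $e^{-\sqrt n}\le\delta\le1/2$ this is $O(\ln^2n\cdot\ln(1/\delta)/\gamma^2)$.

*Proof.* The final cost is at most $30b+2^{J+1}\le34b$, and each unit of cost stands for at most $\ell$ examples. This gives the sample size.

Condition on $U$, and call a while-iteration a *round*. A round that has started is never cut short by the budget. So a candidate $h$ passes all its tests with a probability $a(\mathrm{prc}(h))$, where $a$ is nondecreasing. The conditional probability of the output $h$ is
$$\sum_r\Pr\{\text{round $r$ starts}\}\,\pi(h)\,a(\mathrm{prc}(h))+\frac1n\Pr\{\text{the last line is reached}\}.$$
Hence FB is fair.

For reliability, assume $|U-\gamma_0|\le\varepsilon$, which fails with probability at most $\delta/4$. All thresholds then lie in $[\gamma_0-5\varepsilon,\gamma_0-2\varepsilon]$. A bad hypothesis has advantage below $\gamma_0-6\varepsilon$, so it passes test $J$ with probability at most $e^{-64\cdot2^J}\le e^{-64b}$. There are at most $31b$ rounds, and $31b\,e^{-64b}\le\delta/4$.

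It remains to bound the probability of reaching the last line. By (D3), a round produces an output with probability at least $\frac14(1-\sum_{j\ge1}e^{-64\cdot2^j})\ge1/5$. If a candidate passes test $j-1$ and fails test $j$, then one of these two scores is at least $\Delta/2$ away from its advantage. Which score it must be, and in which direction, is determined by the advantage. Thus, for $j\ge2$, any candidate is rejected at test $j$ with probability at most
$$\exp\big(-2\cdot2^{j-1}\ell\Delta^2/4\big)\le e^{-8\cdot2^j}.$$
Let $X$ be the cost of a round. We have $X\le3$ if the round fails before test 2, and $X<2^{j+1}$ if it fails at test $j$. Hence
$$\mathrm E\big[e^{X/30}\,\mathbf 1\{\text{the round fails}\}\big]\le\tfrac45e^{1/10}+\sum_{j\ge2}e^{-7\cdot2^j}<0.9 .$$
The last line is reached only if, for some $r$, the first $r$ rounds fail with total cost at least $30b$. By Markov's inequality this has probability at most $\sum_{r\ge1}0.9^re^{-b}=\delta/4$. The three error probabilities sum to less than $\delta$. ∎

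## 4 Theoretical Evaluation of the Algorithms

We have obtained the following bounds when $\gamma\le\gamma_0\le2\gamma$.

- **FS:** $O\big((\ln^2n/s(\gamma)+\ln(n/\delta))/\gamma^2\big)$ examples on average. It is $(R,\eta)$-fair.
- **FB:** $O\big(\ln^2n\cdot\ln(1/\delta)/\gamma^2\big)$ examples in the worst case, if $e^{-\sqrt n}\le\delta\le1/2$. It is fair.

We now show that neither can be improved. Throughout, $0<\gamma\le1/16$ and $0<\delta\le1/20$. In the hard sources, the hypotheses are independent once one or two hidden coin flips are given.

### 1. The Tightness of the On-line Bound

**Theorem 4.1.** Suppose an algorithm is $(R,\eta)$-fair and $\delta$-reliable on all sources with $\gamma_0=\gamma$. Then on one of them its expected number of examples is
$$\Omega\!\left(\frac1{\gamma^2}\left(\frac{\ln^2n}{s(\gamma)}+\ln\frac n\delta\right)\right).$$

*Proof.* The second term is standard. Let $P_h$ be the source with independent hypotheses in which $h$ has advantage $\gamma$ and the others have advantage 0. Fix $g$. Some $h\ne g$ is output with probability at most $\delta/(n-1)$ under $P_g$, and with probability at least $1-\delta$ under $P_h$. Also $\mathrm{KL}(P_h\|P_g)=\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le6\gamma^2$. Theorem 2.2 gives $\mathrm E_{P_h}[T]=\Omega(\ln(n/\delta)/\gamma^2)$.

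For the first term, write $s=s(\gamma)$ and put
$$Q=\lceil e^{3s}\rceil,\qquad K=\Big\lfloor\frac{\ln n}{5s}\Big\rfloor .$$
If $K<3$, then $\ln^2n/s<15\ln n$ and we are done. Otherwise $K\ge\ln n/(7s)$. Put $\Delta=\gamma/K$, and note that $\Delta\ge\eta$.

Since $\sum_{j\le K}Q^j\le2e^{4sK}\le n$, we can partition $H$ into groups $G_0,\dots,G_K$ with $|G_j|=Q^j$ for $j<K$ and $|G_K|\ge Q^K$. Let $\tau_+$ be the permutation of $\{0,\dots,K\}$ that exchanges $j$ and $j+1$ for every even $j<K$. Let $\tau_-$ do the same for every odd $j<K$. We build sources $P_+$ and $P_-$ in which the members of $G_j$ have advantage
$$a_j^\pm=\gamma-\Delta\,\tau_\pm(j).$$

To generate an example of $P_\pm$, draw a hidden sign $\sigma\in\{-1,1\}$ of mean $\pm4\Delta$. Given $\sigma$, the hypotheses succeed independently, those of $G_j$ with probability
$$\frac12+\frac{a_j^++a_j^-}2+\sigma\,\frac{a_j^+-a_j^-}{8\Delta}.$$
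This lies in $[0,1]$ because $|a_j^+-a_j^-|\le2\Delta$. Both sources have $\gamma_0=\gamma$. They differ only in the distribution of $\sigma$, so
$$\mathrm{KL}(P_-\|P_+)\le4\Delta\ln\frac{1+4\Delta}{1-4\Delta}\le48\Delta^2 .$$

Let $E$ be the event that the output lies in $G_j$ for some even $j<K$. Under $P_+$, each such group is worse by $\Delta\ge\eta$ than $G_{j+1}$, which is at least $Q$ times larger. Averaging the fairness condition over the two groups gives $q(G_j)\le(R/Q)\,q(G_{j+1})$. Hence
$$\Pr\nolimits_{P_+}\{E\}\le R/Q\le e^{-2s-1}<1/20 .$$
Under $P_-$, the same argument bounds the total probability of the groups with odd $j<K$ by $1/20$. The group $G_K$ is bad, since its advantage is at most $\Delta\le\gamma/3$. So $\Pr_{P_-}\{E\}\ge0.9$, and Theorem 2.2 yields
$$\mathrm E_{P_-}[T]\ge\frac{0.9(2s+1)-\ln2}{48\Delta^2}\ge\frac{sK^2}{48\gamma^2}\ge\frac{\ln^2n}{2352\,s\,\gamma^2}.\qquad∎$$

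*Remark.* The remaining term of Theorem 3.2 is needed when $\gamma_0$ is unknown, even without fairness. Choosing between a hypothesis and its negation decides the sign of the bias $\theta$ of a coin. Farrell [Far64] proved that any test doing so with error at most $\delta<1/2$ for all $\theta\ne0$ satisfies
$$\limsup_{\theta\to0}\frac{\theta^2\,\mathrm E_\theta[T]}{\ln\ln(1/|\theta|)}>0 .$$
The bound stated for AS in [DGW98] has no such term, because its proof applies a fixed-sample estimate at the random stopping time. We do not rely on that bound.

### 2. The Tightness of the Batch Bound

**Theorem 4.2.** Let $e^{-\sqrt n}\le\delta\le1/20$. Suppose a batch algorithm with $m$ examples is fair and $\delta$-reliable on all sources with $\gamma\le\gamma_0\le2\gamma$. Then
$$m=\Omega\big(\ln^2n\cdot\ln(1/\delta)/\gamma^2\big).$$

The proof uses only that equally accurate hypotheses are equally likely to be output. For a batch algorithm this is a polynomial identity, so it persists for complex accuracies. We arrange complex accuracies, all close to the real axis, at which the identity forces a fixed set of bad hypotheses to carry at least about half of the total weight. At nearby real accuracies that set has probability at most $\delta$. Such fast growth requires a large $m$.

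*Proof.* For bounded $n$ the claim follows from the first paragraph of the proof of Theorem 4.1. So let $n$ exceed a large absolute constant, and put
$$k=\lceil\sqrt n\,\rceil,\qquad K=\lfloor(\ln n)/4\rfloor\ge42,\qquad\rho=\frac{3\gamma}{2K}.$$
By Lemma 4.3 below, there are $z_1,\dots,z_k\in\mathbb C$ with $|z_r|\le5$ and
$$k+\sum_{r=1}^kz_r^{\,l}=0\qquad(l=1,\dots,k-1).\tag{1}$$

*The hypotheses.* We give each $h$ a level $j(h)$ and a node $z(h)=x_h+iy_h\in\mathbb C$. Let $w_j=2^{K+1-j}-3$. At each level $j=0,\dots,K-1$ we place

- $2k$ hypotheses with node $0$,
- $k$ hypotheses with node $1$, and
- $w_j$ hypotheses with node $z_r$, for each $r=1,\dots,k$.

This uses $k(2^{K+2}-4)\le n/2$ hypotheses. The others form a set $Z$, and they get level 0 and node 0.

*The sources.* Given parameters $(c_h)_{h\in H}$, $\alpha$ and $\beta$, draw two independent hidden signs $\sigma,\sigma'$ with means $40\rho\alpha$ and $40\rho\beta$. Given the signs, the hypotheses succeed independently, $h$ with probability
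$$\tfrac12+c_h+(\sigma x_h+\sigma'y_h)/40 .$$
The last term is at most $1/4$ in absolute value. The advantage of $h$ is
$$\mu_h=c_h+\rho(\alpha x_h+\beta y_h).$$
Because the algorithm reads at most $m$ examples, $q(h)$ is a polynomial in $(c,\alpha,\beta)$, and therefore in $(\mu,\alpha,\beta)$. We denote this polynomial by $q_h$ and allow complex arguments. The identity $\sum_hq_h=1$ continues to hold. By Lemma 4.4 below, there is a single polynomial $F$ such that
$$q_h=F(\mu_h;\,\mu,\alpha,\beta)\qquad\text{for all }h.\tag{2}$$

From now on we fix $c_h=\rho\,j(h)$. Given the $2m$ hidden signs, the output then has a genuine probability distribution, which does not depend on $\alpha$ or $\beta$. A sign of complex mean $a$ has weights $(1\pm a)/2$, whose absolute values sum to at most $\sqrt{1+|a|^2}\le e^{|a|^2/2}$. Summing over all values of the signs, we obtain
$$\sum_h|q_h|\le M:=\exp(14400\,m\rho^2)\qquad\text{whenever }|\alpha|,|\beta|\le3.\tag{3}$$

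*The identity.* Consider the point $(\alpha,\beta)=(1,i)$, where $\mu_h=\rho(j(h)+z(h))$. Let $f(t)=F(\rho t;\mu,1,i)$, so that $q_h=f(j(h)+z(h))$ at this point. Define
$$D_j=k\,f(j+1)+\sum_rf(j+z_r)-2k\,f(j).$$
Summing $q_h$ over all hypotheses gives
$$1=|Z|f(0)+\sum_{j=0}^{K-1}\Big(2kf(j)+kf(j+1)+w_j\big(2kf(j)-kf(j+1)+D_j\big)\Big).$$
For $0<j<K$, the coefficient of $f(j)$ is $k(3+2w_j-w_{j-1})=0$. The coefficient of $f(K)$ is $k(1-w_{K-1})=0$, and that of $f(0)$ is $|Z|+2k(1+w_0)=n$. Hence
$$1=n\,f(0)+\sum_jw_jD_j .$$

Lemmas 4.5 and 4.6 below show that $|D_j|\le3^{-k}M$ and $n|f(0)|\le2\sqrt{\delta M}$. Since $\sum_jw_j\le n$,
$$1\le2\sqrt{\delta M}+n\,3^{-k}M .$$
So either $M\ge1/(16\delta)$, or $M\ge3^k/(2n)\ge e^{\sqrt n}\ge1/\delta$. In both cases, using $\delta\le1/20$,
$$14400\,m\rho^2\ge\ln\frac1{16\delta}\ge\frac1{14}\ln\frac1\delta .$$
As $\rho=O(\gamma/\ln n)$, the theorem follows. ∎

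The nodes come from the maximally flat polynomial familiar from wavelet filters [Dau88].

**Lemma 4.3.** There are $z_1,\dots,z_k\in\mathbb C$ with $|z_r|\le5$ that satisfy (1).

*Proof.* Let
$$p(x)=\sum_{l<k}\binom{2k-1}{l}x^l(1-x)^{2k-1-l}.$$
This polynomial has degree at most $2k-1$, is divisible by $(1-x)^k$, and has $p(0)=1$. So $p(x)=(1-x)^k\prod_{r=1}^k(1-z_rx)$ for some complex numbers $z_r$, which may be zero.

The polynomial $1-p(x)$ is the same sum taken over $l\ge k$. For $|x|\le1/5$ it follows that
$$|1-p(x)|\le4^{k-1}(1/5)^k(6/5)^{k-1}<1 .$$
Thus $p$ has no zero in this disc, and $|z_r|\le5$. Also $1-p(x)$ is divisible by $x^k$. Therefore the series $-\ln p(x)=\sum_{l\ge1}\big(k+\sum_rz_r^{\,l}\big)x^l/l$ has no term of degree below $k$. ∎

The next lemma is Newton interpolation with polynomial coefficients. The same algebraic fact describes the equivariant cohomology of projective space (see [GZ01]).

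**Lemma 4.4.** There is a polynomial $F(t;\mu,\alpha,\beta)$ that satisfies (2).

*Proof.* Number the hypotheses $1,\dots,n$. Every real point near $\mu=(3\gamma/2,\dots,3\gamma/2)$, $\alpha=\beta=0$ is a source with $\gamma\le\gamma_0\le2\gamma$. By fairness, $q_g-q_h$ vanishes on a nonempty relatively open part of the real hyperplane $\mu_g=\mu_h$. So it vanishes on the whole complex hyperplane.

Put $F_1=q_1$. Suppose that $F_{h-1}$ satisfies $F_{h-1}(\mu_g)=q_g$ for all $g<h$, where we omit the last three arguments. The polynomial $q_h-F_{h-1}(\mu_h)$ vanishes on each hyperplane $\mu_h=\mu_g$ with $g<h$. It therefore equals $u_h\prod_{g<h}(\mu_h-\mu_g)$ for some polynomial $u_h$. Then
$$F_h(t)=F_{h-1}(t)+u_h\prod_{g<h}(t-\mu_g)$$
satisfies $F_h(\mu_g)=q_g$ for all $g\le h$. Take $F=F_n$. ∎

**Lemma 4.5.** $|D_j|\le3^{-k}M$.

*Proof.* Move along the line $(\alpha,\beta)=(\zeta,i\zeta)$, on which $\mu_h=\rho(j(h)+\zeta z(h))$. Let $f_\zeta(t)=F(\rho t;\mu,\zeta,i\zeta)$ and
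$$D(\zeta)=k\,f_\zeta(j+\zeta)+\sum_rf_\zeta(j+\zeta z_r)-2k\,f_\zeta(j),$$
so that $D(1)=D_j$. By (2), $D(\zeta)$ is a sum of terms $\pm q_h$ over $4k$ distinct hypotheses of level $j$. By (3), $|D(\zeta)|\le M$ for $|\zeta|\le3$.

Expand $f_\zeta(j+t)=\sum_la_l(\zeta)t^l$, where the $a_l$ are polynomials. Then
$$D(\zeta)=\sum_{l\ge1}a_l(\zeta)\,\zeta^l\Big(k+\sum_rz_r^{\,l}\Big),$$
which is divisible by $\zeta^k$ because of (1). The maximum principle for $D(\zeta)/\zeta^k$ on the disc $|\zeta|\le3$ gives the claim. ∎

The last step passes from real to complex parameters. A passage of this kind is used by Nacu and Peres [NP05] to show that fast simulation of a coin forces analyticity.

**Lemma 4.6.** $n|f(0)|\le2\sqrt{\delta M}$.

*Proof.* Keep $\alpha=1$ and let $\Phi(\beta)=\sum_{h\in Z}q_h$. Then $\Phi(i)=|Z|f(0)$, and $|Z|\ge n/2$.

For real $\beta\in[-2,2]$ we have a genuine source, since $80\rho\le1$. The hypotheses of level $K-1$ and node 1 have advantage $\rho K=3\gamma/2$, and no advantage exceeds $\rho(K-1+15)\le2\gamma$. The members of $Z$ have advantage 0, so reliability gives $|\Phi(\beta)|\le\delta$.

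Let $\varphi=(1+\sqrt5)/2$, so that $\varphi-1/\varphi=1$ and $\varphi^2+\varphi^{-2}=3$. The function $\Phi(v+1/v)$ is analytic for $v\ne0$. Its modulus is at most $\delta$ on the circle $|v|=1$, and by (3) at most $M$ on the circle $|v|=\varphi^2$. By Hadamard's three-circle theorem it is at most $\sqrt{\delta M}$ on $|v|=\varphi$. Taking $v=i\varphi$ gives $|\Phi(i)|\le\sqrt{\delta M}$. ∎

### 3. Comparison with the Earlier Algorithms

Fix $\delta=1/20$, and consider a reliable algorithm that uses at most $C\ln n/\gamma_0^2$ examples on average. This is the order of the bounds given for BS, CS and AS when $\gamma_0$ is known. Theorem 4.1 with $\eta=0$ shows that such an algorithm can be $(R,0)$-fair only if $R\ge n^{\Omega(1/C)}/e$. No change to the stopping rule or to the final choice removes this unfairness at that sample size.

The rate $\ln n/(\gamma\gamma_0)$ of CS also gets a second meaning. Suppose we ask for fairness only between hypotheses whose accuracies differ by at least $\gamma$, where $\gamma_0/\ln n\le\gamma\le\gamma_0$. This is $(1,\gamma)$-fairness, for which $s(\gamma_0)=\Theta((\gamma/\gamma_0)\ln n)$. For fixed $\delta$ and known $\gamma_0$, Theorems 3.2 and 4.1 show that the optimal sample size is then $\Theta(\ln n/(\gamma\gamma_0))$. It is FS that attains this guarantee; we make no such claim for CS.

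Finally, the experiments of [DGW98] found that the three algorithms need similar numbers of examples once $\gamma_0$ is known. Fair algorithms behave differently. For large $n$ and $\delta=e^{-\ln^2n}$, FS uses $O(\ln^2n/\gamma_0^2)$ examples on average, while every fair batch algorithm needs $\Omega(\ln^4n/\gamma_0^2)$.

We have not optimized the constants or run experiments. We also leave open the optimal batch sample size for approximate fairness, and for $\delta<e^{-\sqrt n}$.
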